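\documentclass[english]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\he}{\hat{\eta}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Vid}{V^{\mathrm{id}}}
\newcommand{\Vst}{V^{\mathrm{st}}}

\title{Marginal Sequential Monte Carlo with Singular Kernels:\\ a Central Limit Theorem and a Variance Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal sequential Monte Carlo replaces the usual importance weights by ratios of mixtures. Its asymptotic variance has been identified with that of an idealized algorithm which knows the exact marginal weights [Crucinio and Johansen, 2023, arXiv:2303.03498]. We show that this variance is in general out of reach when the proposals have a singular part, as Metropolis--Hastings kernels and Gibbs updates on continuous spaces typically do. For arbitrary kernels on a Polish space, with multinomial resampling and weights bounded above and below, we prove a central limit theorem whose variance is given by a branching process with immigration. We characterize when it equals the idealized variance. We also bound from below the excess variance of every algorithm which uses the same proposals with bounded, conditionally independent and conditionally unbiased weights. For the normalizing constant, under a stability and a non-degeneracy condition, the excess after $n$ steps is at least of order $\log n$. This order is attained: in an explicit example the idealized, marginal and standard algorithms have asymptotic variances $0$, $(2+o(1))\varepsilon^2(1-\varepsilon^2)^{-1}\log n$ and $\varepsilon^2n$.
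\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) algorithms follow a sequence of distributions by repeatedly resampling, moving and reweighting a collection of particles \citep{delmoral2004}. The weight of a particle usually depends on its parent. Marginal SMC (MSMC), which goes back to \citet{klaas2005} and \citet{lin2005}, averages the weight over all possible parents. The aim is to approach the \emph{ideal} weight, the density of the target with respect to the marginal law of the proposal. This is also the weight produced by the optimal backward kernel of \citet{delmoral2006}.

\citet{klaas2005} and \citet{lai2022} show that averaging reduces variance within a single step. The analysis of the whole algorithm is due to \citet{cj2023}. They give laws of large numbers, error bounds and a central limit theorem (CLT) whose variance is that of the ideal weights. They deduce that marginal particle filters are asymptotically no worse than standard ones. Orderings of asymptotic variances for other modifications of SMC are given by \citet{chopin2004} and \citet{bon2025}.

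The framework of \citet{cj2023} admits arbitrary Markov kernels, and their assumptions restrict only the size of the weights. In each of their examples, however, the proposals from different parents share a dominating measure. Many kernels in common use do not. A Metropolis--Hastings step may leave a particle where it is, a Gibbs step leaves some of its coordinates unchanged, and a static parameter never moves. We ask how much of the variance reduction is available for such kernels.

We answer this for bounded weights and multinomial resampling. Proposition~\ref{prop:clt} is a CLT for MSMC with arbitrary kernels. Its variance lies between the ideal and the standard ones, and it depends on the genealogy of the particles through a branching process. The CLT of \citet{cj2023} is therefore correct for dominated kernels, but not in the generality in which it is stated; Corollary~\ref{cor:criterion} gives its exact range of validity. Proposition~\ref{prop:lower} shows that the gap cannot be closed by any other bounded, conditionally independent and conditionally unbiased weights. Under stability and non-degeneracy conditions, the gap for the normalizing constant grows at least logarithmically with the horizon (Corollary~\ref{cor:log}). Proposition~\ref{prop:example} shows that this rate is sharp.

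Some of the tools are standard. We use the martingale decomposition of \citet{delmoral2004}, a second moment recursion of the kind found in \citet{cerou2011}, and the classical argument for the survival probability of a critical branching process \citep{athreya1972}. Particle filters with Poisson offspring appear in \citet{crisan1999}, and \citet{chan2013} group particles by common ancestor in order to estimate variances. What is specific to MSMC is that such groups enter the limiting weights themselves.

Section~\ref{sec:msmc} describes the algorithms and Section~\ref{sec:results} contains the results. Section~\ref{sec:discussion} discusses their scope, and the proofs are in Appendices~\ref{app:prelim} to~\ref{app:variance}. Numbered references to \citet{cj2023} are to the arXiv version of March 2023.

\section{Marginal sequential Monte Carlo and other weighting rules}
\label{sec:msmc}

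Let $E$ be a Polish space and fix a horizon $n$. A model consists of a distribution $M_0$, Markov kernels $M_1,\dots,M_n$ on $E$, and positive measurable weight functions $w_0(y)$ and $w_k(x,y)$. Put
\[
Q_0(\rmd y)=w_0(y)M_0(\rmd y),\qquad Q_k(x,\rmd y)=w_k(x,y)M_k(x,\rmd y).
\]
In the notation of \citet{cj2023}, $w_k=U_k\,\rmd K_k/\rmd M_k$. Multiplying $w_k$ by a constant changes neither the particles nor the relative error of the estimated normalizing constant. We therefore scale the weights so that the targets
\[
\he_0=Q_0,\qquad \he_k=\he_{k-1}Q_k
\]
are probability measures. The marginal proposals are $\eta_0=M_0$ and $\eta_k=\he_{k-1}M_k$, and the ideal weights are $G_k=\rmd\he_k/\rmd\eta_k$. We write $Q_{j,k}=Q_{j+1}\cdots Q_k$, with $Q_{k,k}$ the identity.

An algorithm carries a weighted empirical distribution $\mu_k^N$ and an estimate $Z_k^N$ of the normalizing constant, whose true value is now $1$. Let $\F_k$ be its history up to time $k$. Given $\F_{k-1}$, it draws $N$ i.i.d.\ pairs $(X_k^i,W_k^i)$ with $X_k^i\sim\mu_{k-1}^NM_k$. This is multinomial resampling followed by mutation. It then sets
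\[
\mu_k^N=\frac{\sum_iW_k^i\delta_{X_k^i}}{\sum_iW_k^i},\qquad
Z_k^N=Z_{k-1}^N\frac1N\sum_iW_k^i,\qquad \gamma_k^N=Z_k^N\mu_k^N .
\]
At time $0$ we use the conventions $Z^N_{-1}=1$, $\mu_{-1}^NM_0=\he_{-1}M_0=M_0$ and $\mu_{-1}^NQ_0=\he_{-1}Q_0=Q_0$. A \emph{weighting rule} is any choice of the conditional laws of the pairs for which
\begin{equation}
\label{eq:rule}
\E[W_k^i\mid X_k^i,\F_{k-1}]=G_k^N(X_k^i),\qquad\text{where}\quad
G_k^N=\frac{\rmd\,\mu_{k-1}^NQ_k}{\rmd\,\mu_{k-1}^NM_k}.
\end{equation}
Equivalently, each step is unbiased for $\mu_{k-1}^NQ_k$. MSMC is the rule $W_k^i=G_k^N(X_k^i)$. Standard SMC takes $W_k^i=w_k(x,X_k^i)$, where $x$ is the parent of $X_k^i$. Other rules are obtained by averaging over the parent and a few independently drawn candidates, or by randomizing the weights.

For $k\geq1$, take the Lebesgue decomposition of $M_k(x,\cdot)$ with respect to $\eta_k$:
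\begin{equation}
\label{eq:lebesgue}
M_k(x,\cdot)=M_k^a(x,\cdot)+M_k^s(x,\cdot),\qquad M_k^a(x,\rmd y)=p_k(x,y)\eta_k(\rmd y).
\end{equation}
Here $M_k^s(x,\cdot)$ is carried by a set $S_k(x)$ with $\eta_k(S_k(x))=0$. Put $Q_k^a=w_kM_k^a$, $Q_k^s=w_kM_k^s$ and $Q^s_{j,k}=Q^s_{j+1}\cdots Q^s_k$.

\subsection{Examples of kernels}
\label{sec:examples}

\subsubsection{Dominated kernels}
Suppose that $M_k(x,\cdot)\ll\nu$ for all $x$, with $\nu$ $\sigma$-finite. The set on which $\rmd\eta_k/\rmd\nu$ vanishes is $\eta_k$-null, so it is $M_k(x,\cdot)$-null for $\he_{k-1}$-almost every $x$. For those $x$ we have $M_k^s(x,\cdot)=0$. This covers the particle filters and the approximate Bayesian computation sampler treated by \citet{cj2023}.

\subsubsection{Metropolis--Hastings kernels}
Let $\nu$ be $\sigma$-finite and atomless, let $M_0\ll\nu$, and suppose that
\begin{equation}
\label{eq:mh}
M_k(x,\rmd y)=q_k(x,y)\nu(\rmd y)+s_k(x)\delta_x(\rmd y),\qquad k\geq1.
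\end{equation}
By induction $\eta_k\ll\nu$, and the previous argument gives $M_k^s(x,\cdot)=s_k(x)\delta_x$ for $\he_{k-1}$-almost every $x$. Such kernels arise in SMC samplers, where $M_k$ leaves $\he_k$ invariant and $w_k(x,y)=(\rmd\he_k/\rmd\he_{k-1})(x)$.

\subsubsection{Partial updates}
Suppose that $M_k$ leaves unchanged a coordinate whose law under $\he_{k-1}$ is atomless. Then $M_k^s=M_k$. This happens for Gibbs updates, and for filters whose state includes a continuous static parameter.

\section{Convergence results}
\label{sec:results}

Test functions $\varphi$ are bounded and measurable. We write $h_k=Q_{k,n}\varphi$ and $\bar\varphi=\varphi-\he_n(\varphi)$.

\begin{assumption}
\label{ass:bounded}
There is a constant $b\geq1$, not depending on $N$, such that $b^{-1}\leq w_k\leq b$ and $b^{-1}\leq W_k^i\leq b$ for $0\leq k\leq n$.
\end{assumption}

For MSMC and standard SMC the second pair of bounds follows from the first. The first follows from Assumptions 1--3 of \citet{cj2023}. The two reference variances are
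\begin{align*}
\Vid_n(\varphi)&=\sum_{k=0}^n\left\{\eta_k(G_k^2h_k^2)-\he_n(\varphi)^2\right\},&
\Vst_n(\varphi)&=\sum_{k=0}^n\left\{\he_{k-1}M_k(w_k^2h_k^2)-\he_n(\varphi)^2\right\}.
\end{align*}
They belong to the algorithm with ideal weights and to standard SMC, respectively. The variance given for MSMC in \citet[Propositions 6 and 8]{cj2023} is $\Vid_n(\bar\varphi)$.

The variance for general kernels involves a sequence of random finite measures $\xi_k$, which we call the \emph{family process}. Set $\lambda_0=M_0$, $\rho_0=Q_0$ and, for $k\geq1$,
\begin{equation}
\label{eq:family}
\lambda_k=\xi_{k-1}M_k^s+\he_{k-1}M_k^a,\qquad
\rho_k=\xi_{k-1}Q_k^s+\he_{k-1}Q_k^a .
\end{equation}
For $k\geq0$, let $\Pi_k$ be, given the past, a Poisson process on $E$ with intensity $\lambda_k$, and put
\[
H_k=\frac{\rmd\rho_k}{\rmd\lambda_k},\qquad \xi_k(\rmd y)=H_k(y)\Pi_k(\rmd y).
\]
By induction, $\E\lambda_k=\eta_k$ and $\E\rho_k=\E\xi_k=\he_k$. Points generated by the dominated part are immigrants and have a deterministic weight function. Points generated by the singular part are weighted by averaging over the possible parents \emph{within the family}.

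\begin{prop}[Central limit theorem]
\label{prop:clt}
Let Assumption~\ref{ass:bounded} hold, and define
\[
V_n(\varphi)=\sum_{k=0}^n\left\{\E\left[\lambda_k(H_k^2h_k^2)\right]-\he_n(\varphi)^2\right\}.
\]
For MSMC, as $N\to\infty$,
\begin{enumerate}[label=(\alph*)]
\item $\sqrt N\,[\gamma_n^N(\varphi)-\he_n(\varphi)]\overset{d}{\to}\mathcal N(0,V_n(\varphi))$ and $N\var(\gamma_n^N(\varphi))\to V_n(\varphi)$;
\item $\sqrt N\,[\mu_n^N(\varphi)-\he_n(\varphi)]\overset{d}{\to}\mathcal N(0,V_n(\bar\varphi))$.
\end{enumerate}
\end{prop}

The next result concerns all weighting rules and is expressed in terms of the model and $b$ alone. For $1\leq k\leq n$ let
\begin{align*}
\Delta_k(h)&=\iint\he_{k-1}(\rmd x)M_k^s(x,\rmd y)\,|w_k(x,y)-G_k(y)|\,|h(y)|,&
r_k&=\sum_{j=0}^{k-1}\he_j\left((Q^s_{j,k-1}1)^2\right).
\end{align*}
The first quantity measures how far the weights of singular moves are from ideal. The second controls the number of relatives with which a particle can be confused.

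\begin{prop}[Lower bound]
\label{prop:lower}
For every weighting rule satisfying Assumption~\ref{ass:bounded},
\[
\liminf_{N\to\infty}N\var(\gamma_n^N(\varphi))\geq\Vid_n(\varphi)+\frac1{b^2}\sum_{k=1}^n\frac{\Delta_k(h_k)^2}{r_k}.
\]
The right-hand side, evaluated at $\bar\varphi$, is also a lower bound for $\liminf_NN\,\E[(\mu_n^N(\varphi)-\he_n(\varphi))^2]$.
\end{prop}

Together, the two propositions determine when the ideal variance can be attained.

\begin{corollary}[Attainability]
\label{cor:criterion}
If the $w_k$ are bounded above and below, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item for each $1\leq k\leq n$, $w_k(x,y)=G_k(y)$ for $\he_{k-1}(\rmd x)M_k^s(x,\rmd y)$-almost every $(x,y)$;
\item $V_n(\varphi)=\Vid_n(\varphi)$ for every $\varphi$;
\item some weighting rule satisfying Assumption~\ref{ass:bounded} has $\liminf_NN\var(Z_n^N)\leq\Vid_n(1)$.
\end{enumerate}
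If (a) fails at $k=n$, then also $V_n(\bar\varphi)>\Vid_n(\bar\varphi)$ for some $\varphi$.
\end{corollary}

Thus the ideal variance is attained only if the singular moves already carry the ideal weights. This holds trivially for dominated kernels. When it fails at every step, the loss accumulates.

\begin{corollary}[Growth with the horizon]
\label{cor:log}
Suppose that $Q_{j,k}1\leq B$ for $0\leq j\leq k\leq n$ and that $\Delta_k(Q_{k,n}1)\geq\delta$ for $1\leq k\leq n$. Then every weighting rule satisfying Assumption~\ref{ass:bounded} has
\[
\liminf_{N\to\infty}N\var(Z_n^N)\geq\Vid_n(1)+\frac{\delta^2}{b^2B}\log(n+1).
\]
If moreover $Q^s_{j,k}1\leq B\theta^{k-j}$ for some $\theta\in(0,1)$, the last term can be replaced by $\delta^2(1-\theta^2)n/(bB)^2$.
\end{corollary}

\subsection{Method of proof}

The martingale decomposition reduces the CLT to the convergence of $\mu_{k-1}^NM_k((G_k^N)^2h_k^2)$. This is the step of \citet[Lemma 15]{cj2023} which does not extend to singular kernels. The quantity is Lipschitz in $\mu_{k-1}^N$ for the total variation norm, but $\mu_{k-1}^N$ need not approach $\he_{k-1}$ in that norm. We instead couple it, in total variation, with an average of $N$ independent copies of the family process. For that average, the dominated parts obey a law of large numbers, while the singular parts of different copies have disjoint carriers and do not interact.

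The lower bound does not use the family process. The excess variance is the integral of a squared sum over possible parents, divided by the mixture density. The cross terms have non-negative expectation because the kernel $(a,a')\mapsto1/(a+a')$ is positive definite. Each diagonal term is diluted only by particles whose singular proposals overlap with its own. A second moment calculation shows that there are, on average, at most of order $r_k$ such particles.

\subsection{Variance comparison}

The ordering between marginal and standard SMC found by \citet{cj2023} remains true for arbitrary kernels. It is the size of the improvement that changes.

\begin{prop}
\label{prop:order}
Under Assumption~\ref{ass:bounded}, $\Vid_n(\varphi)\leq V_n(\varphi)\leq\Vst_n(\varphi)$, and
\begin{equation}
\label{eq:gap}
V_n(\varphi)-\Vid_n(\varphi)=\sum_{k=1}^n\E\left[\lambda_k\left((H_k-G_k)^2h_k^2\right)\right].
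\end{equation}
\end{prop}

For Metropolis--Hastings kernels the family process can be eliminated. Rejected moves keep their standard weights, and accepted moves are averaged among themselves.

\begin{corollary}[Metropolis--Hastings kernels]
\label{cor:mh}
Under Assumption~\ref{ass:bounded} and in the setting of~\eqref{eq:mh}, for $k\geq1$,
\[
\E[\lambda_k(H_k^2h_k^2)]=\int\he_{k-1}(\rmd x)s_k(x)w_k(x,x)^2h_k(x)^2
+\int\frac{\left(\int\he_{k-1}(\rmd x)q_k(x,y)w_k(x,y)\right)^2}{\int\he_{k-1}(\rmd x)q_k(x,y)}h_k(y)^2\nu(\rmd y).
\]
\end{corollary}

For partial updates the genealogy does matter. Consider a two-state Markov chain accompanied by a static label. Let $E=[0,1]\times\{-1,1\}$ and $\varepsilon\in(0,1)$, let $M_0$ be uniform with $w_0=1$, and set
\begin{equation}
\label{eq:example}
M_k((u,z),\cdot)=\delta_u\otimes\mathrm{Unif}\{-1,1\},\qquad w_k((u,z),(u',z'))=1+\varepsilon zz'.
\end{equation}
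Each $Q_k$ is a Markov kernel, every $\he_k$ and $\eta_k$ is uniform, and $G_k=1$. With $U_k=1$ and $K_k=Q_k$, Assumptions 1--3 of \citet{cj2023} hold.

The failure of the ideal formula can be checked by hand at $n=1$. The initial labels are almost surely distinct, so each particle reveals its parent and MSMC coincides with standard SMC. For $\varphi(u,z)=z$ the asymptotic variance is therefore $\Vst_1(\varphi)=1+2\varepsilon^2$, whereas $\Vid_1(\varphi)=1+\varepsilon^2$. At later times resampling creates particles with a common label, and marginalization begins to take effect.

\begin{prop}[Sharpness]
\label{prop:example}
In model~\eqref{eq:example}, $\Vid_n(1)=0$ and $\Vst_n(1)=\varepsilon^2n$, while
\[
V_n(1)\leq\frac{2\varepsilon^2}{1-\varepsilon^2}\log(n+1)\quad\text{for all }n,\qquad
\lim_{n\to\infty}\frac{V_n(1)}{\log n}=\frac{2\varepsilon^2}{1-\varepsilon^2}.
\]
\end{prop}

Corollary~\ref{cor:log} applies here with $\delta=\varepsilon$, $B=1$ and $b=(1-\varepsilon)^{-1}$, and gives the lower bound $\varepsilon^2(1-\varepsilon)^2\log(n+1)$. Its order is therefore optimal, and its constant cannot be improved by a factor greater than two.

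The example also limits what can be proved for dominated kernels.

\begin{corollary}[No uniformity over dominated models]
\label{cor:uniform}
Fix $n\geq1$ and replace $[0,1]$ in~\eqref{eq:example} by $L$ equally likely labels. For each fixed $L$, MSMC satisfies $N\var(Z_n^N)\to0$. If instead $L/N^2\to\infty$, then $\sqrt N(Z_n^N-1)\overset{d}{\to}\mathcal N(0,V_n(1))$, where $V_n(1)\geq\varepsilon^2$ is the variance in Proposition~\ref{prop:example}.
\end{corollary}

Hence, even on finite state spaces, there is no bound $N\var(Z_n^N)\leq\Vid_n(1)+o(1)$ with a remainder depending only on $N$, $n$ and $b$.

\section{Discussion}
\label{sec:discussion}

Marginalization can only average over particles that could have produced the observed child. A dominated move has a number of such candidates that grows with $N$. A singular move has only a few relatives of the true parent, however large $N$ is. As a result, the ideal marginal weights can overstate what a particle method is able to gain. On singular moves MSMC gains only from the shared ancestry that resampling has already created, and in model~\eqref{eq:example} this is enough to turn linear growth of the variance into logarithmic growth.

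All results assume multinomial resampling and weights bounded above and below. Statements about growth in $n$ concern the asymptotic variance, so the limit in $N$ is taken first. The lower bound does not cover methods which change the proposals, accept a bias, or make the weights of the new particles conditionally dependent. We also do not claim that MSMC minimizes the variance among weighting rules, since the weights at one step affect the families available at the next.

\begin{thebibliography}{99}
\bibitem[Athreya and Ney(1972)]{athreya1972} K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.
\bibitem[Bon and Lee(2025)]{bon2025} J.~J. Bon and A.~Lee. Knots and variance ordering of sequential Monte Carlo algorithms. arXiv:2510.01901, 2025.
\bibitem[C\'erou et~al.(2011)]{cerou2011} F.~C\'erou, P.~Del Moral, and A.~Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Annales de l'IHP, Probabilit\'es et Statistiques}, 47(3):629--649, 2011.
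\bibitem[Chan and Lai(2013)]{chan2013} H.~P. Chan and T.~L. Lai. A general theory of particle filters in hidden Markov models and some applications. \emph{Annals of Statistics}, 41(6):2877--2904, 2013.
\bibitem[Chopin(2004)]{chopin2004} N.~Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Annals of Statistics}, 32(6):2385--2411, 2004.
\bibitem[Crisan et~al.(1999)]{crisan1999} D.~Crisan, P.~Del Moral, and T.~Lyons. Discrete filtering using branching and interacting particle systems. \emph{Markov Processes and Related Fields}, 5(3):293--318, 1999.
\bibitem[Crucinio and Johansen(2023)]{cj2023} F.~R. Crucinio and A.~M. Johansen. Properties of marginal sequential Monte Carlo methods. arXiv:2303.03498, 2023.
\bibitem[Del Moral(2004)]{delmoral2004} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem[Del Moral et~al.(2006)]{delmoral2006} P.~Del Moral, A.~Doucet, and A.~Jasra. Sequential Monte Carlo samplers. \emph{Journal of the Royal Statistical Society B}, 68(3):411--436, 2006.
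\bibitem[Hall and Heyde(1980)]{hall1980} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Kallenberg(2017)]{kallenberg2017} O.~Kallenberg. \emph{Random Measures, Theory and Applications}. Springer, 2017.
\bibitem[Klaas et~al.(2005)]{klaas2005} M.~Klaas, N.~de Freitas, and A.~Doucet. Toward practical $N^2$ Monte Carlo: the marginal particle filter. In \emph{Uncertainty in Artificial Intelligence}, pages 308--315, 2005.
\bibitem[Lai et~al.(2022)]{lai2022} J.~Lai, J.~Domke, and D.~Sheldon. Variational marginal particle filters. In \emph{Artificial Intelligence and Statistics}, pages 875--895, 2022.
\bibitem[Lin et~al.(2005)]{lin2005} M.~T. Lin, J.~L. Zhang, Q.~Cheng, and R.~Chen. Independent particle filters. \emph{Journal of the American Statistical Association}, 100(472):1412--1421, 2005.
\end{thebibliography}

\appendix

\section{Notation and preliminaries}
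\label{app:prelim}

We write $\|\alpha\|=|\alpha|(E)$ for the total variation norm, $G\cdot\alpha$ for the measure with density $G$ with respect to $\alpha$, and use $0/0=0$ inside integrals. For two finite kernels into a Polish space, the density and the singular set in the Lebesgue decomposition can be chosen jointly measurable in the parameter and the point \citep[Chapter 1]{kallenberg2017}. We always use such versions. The versions of $G_k$, $G_k^N$ and $H_k$ are taken to lie in $[b^{-1},b]$ everywhere. In particular, $\eta_k$ and $\he_k$ have the same null sets.

\begin{lemma}[Martingale decomposition]
\label{lem:mart}
Consider a weighting rule satisfying Assumption~\ref{ass:bounded}. Then $\sqrt N[\gamma_n^N(\varphi)-\he_n(\varphi)]$ is a sum of $(n+1)N$ martingale differences, each bounded by $C/\sqrt N$ for a constant $C$. Their conditional variances sum to
\begin{equation}
\label{eq:bracket}
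\Sigma^N=\sum_{k=0}^n(Z_{k-1}^N)^2\left\{\E\left[(W_k^1)^2h_k(X_k^1)^2\mid\F_{k-1}\right]-(\mu_{k-1}^NQ_kh_k)^2\right\}.
\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\E\gamma_n^N(\varphi)=\he_n(\varphi)$ and $N\var(\gamma_n^N(\varphi))=\E\Sigma^N$, with $\Sigma^N$ bounded uniformly in $N$;
\item $Z_n^N\to1$ and $\mu_n^N(\varphi)\to\he_n(\varphi)$ in probability;
\item $N\,\E[(\mu_n^N(\varphi)-\he_n(\varphi))^2]-N\var(\gamma_n^N(\bar\varphi))\to0$.
\end{enumerate}
The same statements hold at every earlier time.
\end{lemma}

\begin{proof}
Telescoping $\gamma_k^N(h_k)$ over $k$ gives
\[
\sqrt N[\gamma_n^N(\varphi)-\he_n(\varphi)]=\sum_{k=0}^n\sum_{i=1}^N\frac{Z_{k-1}^N}{\sqrt N}\left\{W_k^ih_k(X_k^i)-\mu_{k-1}^NQ_kh_k\right\}.
\]
By~\eqref{eq:rule}, the terms are martingale differences when ordered first by $k$ and then by $i$. Since $b^{-k}\leq Z_{k-1}^N\leq b^k$, the bounds on the differences and on $\Sigma^N$ follow. This proves (a), which implies (b).

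Azuma's inequality shows that $\sqrt N\gamma_n^N(\bar\varphi)$ has bounded fourth moments. Also $\mu_n^N(\varphi)-\he_n(\varphi)=\gamma_n^N(\bar\varphi)/Z_n^N$, and $(Z_n^N)^{-2}\to1$ in $L^2$. The Cauchy--Schwarz inequality now gives (c).
\end{proof}

\section{Proof of the CLT in Proposition~\ref{prop:clt}}

We use the following form of the martingale CLT \citep[Corollary 3.1 and the remarks following it]{hall1980}. Suppose that the differences in a martingale array are bounded by a deterministic sequence tending to zero, and that their conditional variances sum to a quantity converging in probability to a constant $v$. Then the sum converges in distribution to $\mathcal N(0,v)$.

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
For MSMC the conditional expectation in~\eqref{eq:bracket} equals $\mu_{k-1}^NM_k((G_k^N)^2h_k^2)$. By Lemma~\ref{lem:coupling} below, it converges in probability to $\E[\lambda_k(H_k^2h_k^2)]$. By Lemma~\ref{lem:mart}(b), $Z_{k-1}^N\to1$ and $\mu_{k-1}^NQ_kh_k\to\he_k(h_k)=\he_n(\varphi)$. Hence $\Sigma^N\to V_n(\varphi)$ in probability.

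The martingale CLT and bounded convergence give (a). Part (b) follows by applying (a) to $\bar\varphi$ and dividing by $Z_n^N$.
\end{proof}

\subsection{Auxiliary results for the proof of Proposition~\ref{prop:clt}}

The first lemma shows that the weights are stable under perturbations in total variation.

\begin{lemma}[Stability]
\label{lem:stable}
Let $\alpha,\alpha'$ be finite measures, and let $\beta=G\cdot\alpha$ and $\beta'=G'\cdot\alpha'$ with $0\leq G,G'\leq b$. Then, for measurable $|g|\leq1$,
\begin{align*}
\alpha(|G-G'|)&\leq\|\beta-\beta'\|+b\|\alpha-\alpha'\|,\\
|\alpha(G^2g)-\alpha'(G'^2g)|&\leq2b\|\beta-\beta'\|+3b^2\|\alpha-\alpha'\|.
\end{align*}
\end{lemma}

\begin{proof}
The first bound follows from the identity $(G-G')\cdot\alpha=(\beta-\beta')+G'\cdot(\alpha'-\alpha)$. The left-hand side of the second is at most $2b\,\alpha(|G-G'|)+b^2\|\alpha-\alpha'\|$.
\end{proof}

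Take $N$ independent copies of the family process, indexed by a superscript $i$. Write $\bar\xi_k$, $\bar\lambda_k$ and $\bar\rho_k$ for the averages over the copies, and let $\bar H_k=\rmd\bar\rho_k/\rmd\bar\lambda_k$.

\begin{lemma}[Independent families]
\label{lem:families}
For $k\geq1$:
\begin{enumerate}[label=(\alph*)]
\item $\E\|\bar\xi_{k-1}M_k-\bar\lambda_k\|+\E\|\bar\xi_{k-1}Q_k-\bar\rho_k\|\to0$ as $N\to\infty$;
\item almost surely, $\bar H_k=H_k^i$ holds $\lambda_k^i$-almost everywhere for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:family}, $\bar\xi_{k-1}M_k-\bar\lambda_k=(\bar\xi_{k-1}-\he_{k-1})M_k^a$. Its density with respect to $\eta_k$ is
\[
\frac1N\sum_{i=1}^N\xi_{k-1}^i(p_k(\cdot,y))-\he_{k-1}(p_k(\cdot,y)).
\]
The summands are i.i.d.\ and non-negative. Their mean $\he_{k-1}(p_k(\cdot,y))$ is $\eta_k$-integrable in $y$. By the law of large numbers in $L^1$, the expected absolute value of the display tends to zero for $\eta_k$-almost every $y$. It is also at most $2\he_{k-1}(p_k(\cdot,y))$, so dominated convergence applies. For $Q_k$, replace $p_k$ by $w_kp_k$.

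(b) Let $A^i$ be the union of the sets $S_k(x)$ over the finitely many atoms $x$ of $\xi_{k-1}^i$. This set carries $\xi_{k-1}^iM_k^s$ and is $\eta_k$-null. For $j\neq i$, independence gives
\[
\E[\xi_{k-1}^jM_k(A^i)\mid\xi_{k-1}^i]=\eta_k(A^i)=0.
\]
Since also $\he_{k-1}M_k^a\ll\eta_k$, we have $\lambda_k^j(A^i)=\rho_k^j(A^i)=0$ almost surely. On $A^i$, therefore, $(\bar\lambda_k,\bar\rho_k)=(\lambda_k^i,\rho_k^i)/N$. Outside $\bigcup_jA^j$, every pair $(\lambda_k^j,\rho_k^j)$ equals $(\he_{k-1}M_k^a,\he_{k-1}Q_k^a)$, and so does their average. These two regions carry $\lambda_k^i$, and on both $\bar H_k=H_k^i$.
\end{proof}

Part (b) is trivially true at $k=0$ as well, and it has two consequences. First,
\begin{equation}
\label{eq:additive}
\bar\lambda_k(\bar H_k^2g)=\frac1N\sum_{i=1}^N\lambda_k^i((H_k^i)^2g)\quad\text{almost surely}.
\end{equation}
Second, by superposition, $\bar\xi_k=N^{-1}\bar H_k\cdot\Pi$, where $\Pi$ is conditionally a Poisson process with intensity $N\bar\lambda_k$. Both $\bar\lambda_k$ and $\bar\rho_k$ are functions of $\bar\xi_{k-1}$, so $(\bar\xi_k)$ is a Markov chain with this transition.

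\begin{lemma}[Coupling]
\label{lem:coupling}
For each $N$, MSMC and the chain $(\bar\xi_k)$ can be coupled so that $\E\|\mu_k^N-\bar\xi_k\|\to0$ for $0\leq k\leq n$. For every bounded measurable $g$,
\[
\mu_{k-1}^NM_k((G_k^N)^2g)\to\E[\lambda_k(H_k^2g)]\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
We construct the coupling by induction on $k$. Put
\[
(\alpha,\beta,G)=(\mu_{k-1}^NM_k,\mu_{k-1}^NQ_k,G_k^N),\qquad(\alpha',\beta',G')=(\bar\lambda_k,\bar\rho_k,\bar H_k).
\]
We have
\begin{equation}
\label{eq:close}
\E\|\alpha-\alpha'\|+\E\|\beta-\beta'\|\to0.
\end{equation}
Indeed, for $k=0$ the measures coincide, and for $k\geq1$ this follows from the induction hypothesis and Lemma~\ref{lem:families}(a).

Work conditionally on the past of both chains. Draw $X^1,X^2,\dots$ independently from $\alpha$, and an independent Poisson variable $J$ with mean $N$. Then $P=\sum_{i\leq N}\delta_{X^i}$ has the law of the new particles. The measure $\Pi^\circ=\sum_{i\leq J}\delta_{X^i}$ is a Poisson process with intensity $N\alpha$, and $\|P-\Pi^\circ\|=|J-N|$ has mean at most $\sqrt N$.

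Retain each point of $\Pi^\circ$ with probability $\rmd(\alpha\wedge\alpha')/\rmd\alpha$, and add an independent Poisson process with intensity $N(\alpha'-\alpha\wedge\alpha')$. The result $\Pi$ is Poisson with intensity $N\alpha'$, and $\|\Pi-\Pi^\circ\|$ has conditional mean at most $N\|\alpha-\alpha'\|$.

Set $\tilde\mu=N^{-1}G\cdot P$ and $\bar\xi_k=N^{-1}G'\cdot\Pi$. Then
\[
\E\|\tilde\mu-\bar\xi_k\|\leq\E\,\alpha(|G-G'|)+\frac bN\E\|P-\Pi\|
\leq\E\|\beta-\beta'\|+2b\,\E\|\alpha-\alpha'\|+\frac b{\sqrt N}
\]
by Lemma~\ref{lem:stable}, and this tends to zero. Finally, $\mu_k^N=\tilde\mu/\tilde\mu(1)$, so $\|\mu_k^N-\tilde\mu\|=|1-Z_k^N/Z_{k-1}^N|$. This is bounded and tends to zero in probability by Lemma~\ref{lem:mart}(b). The induction is complete.

For the last assertion, Lemma~\ref{lem:stable} and~\eqref{eq:close} give $\alpha(G^2g)-\bar\lambda_k(\bar H_k^2g)\to0$ in $L^1$. By~\eqref{eq:additive} and the law of large numbers, $\bar\lambda_k(\bar H_k^2g)\to\E[\lambda_k(H_k^2g)]$. The summands are integrable because $\E\lambda_k(1)=1$.
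\end{proof}

\section{Proof of the lower bound in Proposition~\ref{prop:lower}}

Fix $k\in\{1,\dots,n\}$. For a finite measure $\mu$, define
\[
D(\mu)=\int\left(\frac{\rmd\,\mu Q_k}{\rmd\,\mu M_k}-G_k\right)^2h_k^2\,\rmd\,\mu M_k.
\]
This functional is homogeneous of degree one and is bounded on probability measures. Also let
\[
\tilde\mu=\frac1N\sum_{i=1}^NW_{k-1}^i\delta_{X_{k-1}^i},\qquad F(x,x')=M_k^s(x',S_k(x)).
\]
The function $F$ takes values in $[0,1]$ and measures the overlap between two singular proposals. Since $\int\he_{k-1}(\rmd x')F(x,x')\leq\eta_k(S_k(x))=0$, we have $\he_{k-1}^{\otimes2}(F)=0$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By~\eqref{eq:rule} and Jensen's inequality,
\begin{align*}
\E[(W_k^1)^2h_k(X_k^1)^2\mid\F_{k-1}]&\geq\mu_{k-1}^NM_k((G_k^N)^2h_k^2)\\
&=D(\mu_{k-1}^N)+2\mu_{k-1}^NQ_k(G_kh_k^2)-\mu_{k-1}^NM_k(G_k^2h_k^2).
\end{align*}
By Lemma~\ref{lem:mart}(b), the last two terms together converge in probability to $\eta_k(G_k^2h_k^2)$. At time $0$, Jensen's inequality gives the lower bound $\eta_0(G_0^2h_0^2)$ directly.

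Now $D(\tilde\mu)=\tilde\mu(1)D(\mu_{k-1}^N)$, and both $Z_{k-1}^N$ and $\tilde\mu(1)$ are bounded and tend to one in probability. Thus
\[
\E[(Z_{k-1}^N)^2D(\mu_{k-1}^N)]-\E D(\tilde\mu)\to0.
\]
Lemmata~\ref{lem:diag} and~\ref{lem:overlap} below give $\liminf_N\E D(\tilde\mu)\geq\Delta_k(h_k)^2/(b^2r_k)$. Substituting in~\eqref{eq:bracket} and using Lemma~\ref{lem:mart}(a) proves the first claim. The second follows from Lemma~\ref{lem:mart}(c).
\end{proof}

\subsection{Auxiliary results for the proof of Proposition~\ref{prop:lower}}

\begin{lemma}[Diagonal bound]
\label{lem:diag}
For every $N$, $\ \Delta_k(h_k)^2\leq bN\,\E[(\gamma_{k-1}^N)^{\otimes2}(F)]\;\E D(\tilde\mu)$.
\end{lemma}

\begin{proof}
Write $(X^i,W^i)$ for the pairs at time $k-1$. Let $a_i$ be the density of $N^{-1}W^iM_k^s(X^i,\cdot)$ with respect to a finite measure $\zeta$ which dominates all $N$ of these measures. Put
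\[
A=\sum_ia_i,\qquad u_i(y)=(w_k(X^i,y)-G_k(y))h_k(y).
\]
None of the integrals below depends on the choice of $\zeta$. The set $\bigcup_iS_k(X^i)$ is $\eta_k$-null, so on it $\tilde\mu M_k$ reduces to its singular part $A\cdot\zeta$. Restricting the integral that defines $D$ to this set gives
\begin{equation}
\label{eq:square}
D(\tilde\mu)\geq\int\frac{(\sum_ia_iu_i)^2}{A}\,\rmd\zeta
=I+\sum_{i\neq j}\int\frac{a_ia_ju_iu_j}{A}\,\rmd\zeta,\qquad I:=\sum_i\int\frac{a_i^2u_i^2}{A}\,\rmd\zeta.
\end{equation}

\emph{The cross terms have non-negative expectation.} By symmetry it suffices to take $(i,j)=(1,2)$. Condition on $\F_{k-2}$ and on the pairs with index at least $3$, and let $A_0=\sum_{l\geq3}a_l$. For a pair $e=(x,W)$, define $a_e$ and $u_e$ as above. The cross term is $\Phi(e_1,e_2)$, where $e_1,e_2$ are conditionally i.i.d.\ and
\[
\Phi(e,e')=\int\frac{a_ea_{e'}u_eu_{e'}}{A_0+a_e+a_{e'}}\,\rmd\zeta
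\]
is bounded and measurable. Given any finite list $e_1,\dots,e_m$, choose one $\zeta$ for the whole list. The formula $1/c=\int_0^\infty\exp(-tc)\,\rmd t$ yields
\[
\sum_{p,q=1}^m\Phi(e_p,e_q)=\int\!\!\int_0^\infty\exp(-tA_0)\Bigl(\sum_{p=1}^ma_{e_p}u_{e_p}\exp(-ta_{e_p})\Bigr)^2\rmd t\,\rmd\zeta\geq0.
\]
Take the $e_p$ to be conditionally i.i.d., take conditional expectations, divide by $m^2$ and let $m\to\infty$. This shows that $\Phi(e_1,e_2)$ has non-negative conditional mean. Hence $\E D(\tilde\mu)\geq\E I$.

\emph{The diagonal terms.} Let $Y=\sum_i\int a_i|u_i|\,\rmd\zeta$. Since $a_i$ vanishes $\zeta$-almost everywhere outside $S_k(X^i)$, the Cauchy--Schwarz inequality gives $Y^2\leq IR$, where
\[
R=\sum_i\int_{S_k(X^i)}A\,\rmd\zeta=\frac1N\sum_{i,j}W^jF(X^i,X^j)\leq bN\tilde\mu^{\otimes2}(F).
\]
The last step uses $bW^i\geq1$. We have $\gamma_{k-1}^N=Z_{k-2}^N\tilde\mu$, and Lemma~\ref{lem:mart}(a) gives $\E[Z_{k-2}^NY]=\Delta_k(h_k)$. A second application of Cauchy--Schwarz gives
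\[
\Delta_k(h_k)^2\leq\E[I]\;\E[(Z_{k-2}^N)^2R]\leq\E[I]\;bN\,\E[(\gamma_{k-1}^N)^{\otimes2}(F)].\qedhere
\]
\end{proof}

\begin{lemma}[Overlapping proposals]
\label{lem:overlap}
$\limsup_NN\,\E[(\gamma_{k-1}^N)^{\otimes2}(F)]\leq b\,r_k$.
\end{lemma}

\begin{proof}
For $0\leq j\leq k-1$ put $F_j=(Q^s_{j,k-1})^{\otimes2}F$ and $f_j(x)=F_j(x,x)$. Then $f_j\leq(Q^s_{j,k-1}1)^2$, and $\he_j^{\otimes2}(F_j)\leq\he_{k-1}^{\otimes2}(F)=0$. Separating distinct from equal indices, and using $(W_j^i)^2\leq bW_j^i$, we obtain
\begin{equation}
\label{eq:second}
\E[(\gamma_j^N)^{\otimes2}(F_j)\mid\F_{j-1}]\leq(Z_{j-1}^N)^2\left\{(\mu_{j-1}^NQ_j)^{\otimes2}(F_j)+\frac bN\mu_{j-1}^NQ_j(f_j)\right\}.
\end{equation}
For $j=0$ the first term in braces is $\he_0^{\otimes2}(F_0)=0$.

For $j\geq1$ we claim that $Q_j$ may be replaced by $Q_j^s$ in that term. Since $\eta_j^{\otimes2}(F_j)=0$, the set
\[
C=\{y:\eta_j(F_j(y,\cdot))+\eta_j(F_j(\cdot,y))>0\}
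\]
is $\eta_j$-null. By Lemma~\ref{lem:mart}(a), $\E[\gamma_{j-1}^NQ_j(C)]=\he_j(C)=0$, so $\mu_{j-1}^NQ_j(C)=0$ almost surely. As $\mu_{j-1}^NQ_j^a\ll\eta_j$, the integral of $F_j$ against the product of $\mu_{j-1}^NQ_j^a$ and $\mu_{j-1}^NQ_j$, in either order, is zero. This proves the claim.

The first term on the right of~\eqref{eq:second}, including its prefactor, is therefore $(\gamma_{j-1}^N)^{\otimes2}(F_{j-1})$. Iterating,
\[
N\,\E[(\gamma_{k-1}^N)^{\otimes2}(F)]\leq b\sum_{j=0}^{k-1}\E\left[(Z_{j-1}^N)^2\mu_{j-1}^NQ_j(f_j)\right].
\]
By Lemma~\ref{lem:mart}(b) and bounded convergence, the right-hand side tends to $b\sum_j\he_j(f_j)\leq b\,r_k$.
\end{proof}

\section{Variance expressions}
\label{app:variance}

\subsection{Comparison and attainability}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Expand the square and use $H_k\cdot\lambda_k=\rho_k$, $\E\lambda_k=\eta_k$ and $\E\rho_k=G_k\cdot\eta_k$. This gives
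\[
\E[\lambda_k((H_k-G_k)^2h_k^2)]=\E[\lambda_k(H_k^2h_k^2)]-\eta_k(G_k^2h_k^2).
\]
Since $H_0=G_0$, summation proves~\eqref{eq:gap} and the first inequality.

For the second, $G_k^N$ is the conditional expectation of the standard weight given the child. Hence $\mu_{k-1}^NM_k((G_k^N)^2h_k^2)\leq\mu_{k-1}^NM_k(w_k^2h_k^2)$. Let $N\to\infty$, using Lemma~\ref{lem:coupling} on the left and Lemma~\ref{lem:mart}(b) on the right.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criterion}]
Assume (a). Since $\E\xi_{k-1}=\he_{k-1}$, we have $\xi_{k-1}Q_k^s=G_k\cdot\xi_{k-1}M_k^s$ almost surely. Also
\[
\he_{k-1}Q_k^a=\he_k-\he_{k-1}Q_k^s=G_k\cdot(\eta_k-\he_{k-1}M_k^s)=G_k\cdot\he_{k-1}M_k^a.
\]
So $\rho_k=G_k\cdot\lambda_k$, and~\eqref{eq:gap} gives (b). Proposition~\ref{prop:clt}(a) shows that (b) implies (c). If (c) holds, Proposition~\ref{prop:lower} forces $\Delta_k(Q_{k,n}1)=0$ for every $k$. Since $Q_{k,n}1>0$, this is (a).

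Finally, suppose that (a) fails at $k=n$. Then $\he_n$ is not a point mass, since otherwise $M_n(x,\cdot)=\eta_n$ for $\he_{n-1}$-almost every $x$. Let $\varphi$ be the indicator of a set whose $\he_n$-probability lies in $(0,1)$. Then $\bar\varphi$ has no zeros, so $\Delta_n(\bar\varphi)>0$, and Propositions~\ref{prop:clt} and~\ref{prop:lower} give the strict inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
We have $\he_j((Q^s_{j,k-1}1)^2)\leq B\,\he_j(Q_{j,k-1}1)=B$, so $r_k\leq Bk$. Apply Proposition~\ref{prop:lower} with $\varphi=1$ and use $\sum_{k\leq n}1/k\geq\log(n+1)$. Under the additional hypothesis, $r_k\leq B^2/(1-\theta^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mh}]
By Section~\ref{sec:examples}, the atomic parts of $\lambda_k$ and $\rho_k$ are almost surely $s_k(y)\xi_{k-1}(\rmd y)$ and $w_k(y,y)s_k(y)\xi_{k-1}(\rmd y)$. Their remaining parts have $\nu$-densities $\int\he_{k-1}(\rmd x)q_k(x,y)$ and $\int\he_{k-1}(\rmd x)q_k(x,y)w_k(x,y)$. Compute $H_k$ on each part and use $\E\xi_{k-1}=\he_{k-1}$.
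\end{proof}

\subsection{The model with a static label}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
For $\varphi=1$ we have $h_k=1$, which gives the values of $\Vid_n(1)$ and $\Vst_n(1)$.

\emph{Reduction to one label.} Here $M_k^s=M_k$, so there is no immigration after time $0$. The measure $\xi_0$ has on average one point, and its points have distinct labels which then evolve independently. Follow one label. Let $T_k$ be its total weight and $m_k$ its weighted mean sign, with $m_k=0$ when $T_k=0$. Initially $T_0=m_0^2=1$.

At step $k$ the label produces a Poisson number $J$ of points, with mean $T_{k-1}$. They have independent uniform signs $z$ and weights $H_k=1+tz$, where $t=\varepsilon m_{k-1}$. By~\eqref{eq:gap},
\begin{equation}
\label{eq:sumv}
V_n(1)=\varepsilon^2\sum_{k=0}^{n-1}v_k,\qquad v_k:=\E[T_km_k^2].
\end{equation}
Write $P_k=\Prob(T_k>0)$, so that $v_0=P_0=1$.

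\emph{A recursion for $v_k$.} Suppose that $J\geq1$, and let $\bar z$ be the average of the $J$ signs. Then $T_k=J(1+t\bar z)$ and $T_km_k=J(\bar z+t)$, so
\[
T_km_k^2=J\left\{1+t\bar z-\frac{(1-t^2)(1-\bar z^2)}{1+t\bar z}\right\}.
\]
Since $\bar z$ is symmetric, the conditional mean given $J$ and the past is
\[
J\left\{1-(1-t^2)\,\E\left[\frac{1-\bar z^2}{1-t^2\bar z^2}\,\Big|\,J,t\right]\right\}.
\]
The fraction lies between $1-\bar z^2$ and $1-(1-t^2)\bar z^2$, and $\E[\bar z^2\mid J]=1/J$. The conditional mean therefore lies between $Jt^2+(1-t^2)^2$ and $Jt^2+1-t^2$. As $\E[Jt^2]=\varepsilon^2v_{k-1}$ and $\Prob(J\geq1)=P_k$, we obtain
\begin{equation}
\label{eq:vrec}
\varepsilon^2v_{k-1}+P_k-2\E[m_{k-1}^2]\leq v_k\leq\varepsilon^2v_{k-1}+P_k.
\end{equation}

\emph{The upper bound.} Let $f(\theta)=1-e^{-\theta}$ and $\ell_k(\theta)=\E[1-e^{-\theta T_k}]$, so that $\ell_0=f$. The Laplace functional of a Poisson process gives
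\begin{equation}
\label{eq:laplace}
\E[e^{-\theta T_k}\mid T_{k-1},m_{k-1}]=\exp\left\{-T_{k-1}\left(1-e^{-\theta}\cosh(\theta t)\right)\right\}.
\end{equation}
Since $\cosh\geq1$, we have $\ell_k(\theta)\leq\ell_{k-1}(f(\theta))$. From $1/f(\theta)=\frac12+\frac12\coth(\theta/2)$ we also have
\begin{equation}
\label{eq:f}
\frac1\theta+\frac12\leq\frac1{f(\theta)}\leq\frac1\theta+\frac12+\frac\theta{12}.
\end{equation}
Iterating and letting $\theta\to\infty$ gives $P_k\leq f^{\circ k}(1)\leq2/(k+2)$. By~\eqref{eq:vrec}, $v_k=O(1/k)$ and
\[
\sum_{k=0}^{n-1}v_k\leq\frac1{1-\varepsilon^2}\sum_{k=0}^{n-1}\frac2{k+2}\leq\frac{2\log(n+1)}{1-\varepsilon^2}.
\]
With~\eqref{eq:sumv}, this proves the stated upper bound.

\emph{The limit.} For $\theta\leq1$ we have $0\leq e^{-\theta}(\cosh(\theta t)-1)\leq\theta^2m_{k-1}^2$. The exponential function is $1$-Lipschitz on $(-\infty,0]$, so~\eqref{eq:laplace} gives
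\[
\ell_k(\theta)\geq\ell_{k-1}(f(\theta))-\theta^2v_{k-1}.
\]
Fix $c>0$, take $k\geq c$, and iterate from $\theta=c/k$. Using $f(\theta)\leq\theta$ and~\eqref{eq:f},
\[
\ell_k(c/k)\geq\left\{\frac kc+(k+1)\left(\frac12+\frac c{12k}\right)\right\}^{-1}-\frac{c^2}{k^2}\sum_{j<k}v_j.
\]
The sum is $O(\log k)$, so $\liminf_kk\,\ell_k(c/k)\geq2c/(2+c)$. Since $\ell_k\leq P_k\leq2/k$ and $c$ is arbitrary, $kP_k\to2$.

For any fixed $a>0$,
\[
e^{-ca/k}\,\Prob(0<T_k\leq a)\leq P_k-\ell_k(c/k).
\]
Hence $\limsup_kk\,\Prob(0<T_k\leq a)\leq4/(2+c)$ for every $c$, and this limit superior is zero. Next, $\E[m_k^2]\leq\Prob(0<T_k\leq a)+v_k/a$ with $v_k=O(1/k)$. As $a$ is arbitrary, $\E[m_k^2]=o(1/k)$.

Now~\eqref{eq:vrec} reads $v_k=\varepsilon^2v_{k-1}+2/k+o(1/k)$. The sequence $kv_k$ is bounded, so it converges to $2/(1-\varepsilon^2)$. Summing in~\eqref{eq:sumv} completes the proof.
\end{proof}

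\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
For fixed $L$ the kernels are dominated and $\Vid_n(1)=0$. Corollary~\ref{cor:criterion} and Proposition~\ref{prop:clt}(a) give the first claim.

The $N$ initial labels are distinct with probability at least $1-N^2/(2L)$. The algorithm uses labels only to decide whether two of them are equal. Conditionally on this event, $Z_n^N$ therefore has the same law as in model~\eqref{eq:example}. Proposition~\ref{prop:clt}(a) gives the second claim, and~\eqref{eq:sumv} gives $V_n(1)\geq\varepsilon^2v_0=\varepsilon^2$.
\end{proof}

\end{document}
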